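# Sufficiency on Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information divergence is shown to satisfy the sufficiency condition on every finite dimensional spectral set, although on some of these sets it violates the data processing inequality. The reason is that the fixed points of an affine map of a spectral set into itself form a spectral set, whose own entropy differs from the ambient entropy by an affine function. Conversely, a finite dimensional compact convex set is spectral if it has a sufficient regret function with two further properties: the generating function is strictly convex and vanishes on pure states, and the regret is infinite when the true state lies outside the face of the assumed state. A set of constant width shows that the condition on pure states cannot be omitted.

## Introduction

A reduction of data that can be undone should not change our assessment of the data. For probability distributions this principle goes back to Fisher, and Kullback and Leibler showed that their divergence respects it. On an alphabet with at least three letters it even singles out information divergence among Bregman divergences, up to a factor [1].

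Harremoës [2] formulated the principle on arbitrary convex state spaces. He called a set spectral if all orthogonal decompositions of a state have the same weights, and argued that sufficiency is only possible on such sets. Here we ask whether spectrality is enough. Behind this lies a geometric question. The states that survive a reduction followed by a recovery form a convex set with its own pure states, which are usually mixed in the original set. Is this smaller set spectral, and how are the two entropies related?

For complex density matrices sufficiency follows from data processing under positive maps [3]. The fixed points are described by the work of Effros and Størmer [4], Koashi and Imoto [5], and van Luijk and Wilming [6]. Data processing on Jordan algebras is studied in [7, 8]. For spectral sets of rank 2 both questions were answered in [9, Propositions 11 and 16]. The definition of a spectral set provides neither a product nor an inner product, so these methods do not cover the general case. Even concavity of the entropy needs a proof. For a related notion of spectrality it was obtained in [10] by assuming projectivity and symmetric transition probabilities.

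In the opposite direction, Takakura [11] showed that the triangle is the only regular polygon with a consistent entropy of mixing. Arai, Ono and Umekawa [12] derived spectral decompositions around a maximum entropy state from conditions on an entropy defined by measurements.

We prove that fixed point sets in a finite dimensional spectral set are spectral, and that information divergence always satisfies sufficiency there (Theorems 11 and 12). No symmetry or smoothness is assumed. We then characterize spectral sets in two ways (Theorem 16). They are the sets on which the entropy of orthogonal decompositions is well defined and concave. They are also the sets with a steep sufficient regret function whose generator is strictly convex and vanishes on pure states. Some such hypothesis has to be added to the necessity statement in [2], as Example 17 shows.

## Orthogonal decompositions

Throughout, $C$ is a finite dimensional compact convex set. Its elements are *states* and its extreme points are *pure*. We regard $C$ as the set of elements of trace 1 in a cone $K$ that spans a vector space $V$. We write $x\le y$ if $y-x\in K$, and $K^*$ for the cone of positive functionals.

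Faces of $C$ are identified with faces of $K$, and $\operatorname{face}(x)$ is the smallest face containing $x$. The interior and boundary of a face are taken in its span. A *test* on a face $G$ is a linear functional with $0\le\phi\le\operatorname{Tr}$ on $G$.

**Definition 1.** Elements $y,z$ of a face $G$ are *singular in $G$* if some test on $G$ has $\phi(y)=0$ and $\phi(z)=\operatorname{Tr}z$. Two pure states are *orthogonal* if they are singular in the smallest face containing both. A *frame* is a finite set of pairwise orthogonal pure states. It is *complete in $G$* if its sum is interior to $G$. If no face is mentioned, then $G=K$.

An *orthogonal decomposition* is an expression $x=\sum\mu_is_i$ with a frame $(s_i)$ and all $\mu_i>0$. Its *spectrum* is the multiset of coefficients. The set $C$ is *spectral* if the spectrum depends only on $x$.

Faces of spectral sets are spectral. If $y$ and $z$ are singular in some face, then the pure states of $\operatorname{face}(y)$ are orthogonal to those of $\operatorname{face}(z)$. Orthogonal decompositions of $y$ and $z$ therefore combine to one of $y+z$.

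Every frame can be completed. Indeed, if its sum is on the boundary, choose a nonzero $\psi\in K^*$ that vanishes on the sum and add a pure state that maximizes $\psi$. Each such step enlarges the face generated.

For $x\in K$ put
$$m(x)=\max\{t: x\ge ts\text{ for all }s\in C\}=\min\{\phi(x):\phi\text{ a test with }\max\nolimits_C\phi=1\}.$$
This function is continuous, concave and monotone, and it is positive exactly on the interior. The next lemma is a dual form of [9, Theorem 1].

**Lemma 2.** *Every $x\in K$ has an orthogonal decomposition. If $x$ is interior, it has one in which $m(x)$ is a coefficient.*

**Proof.** Let $x$ be interior, let $\phi$ attain the minimum, and let $s$ be pure with $\phi(s)=1$. Then $x-m(x)s$ lies in $K$ and is annihilated by $\phi$. So it is singular with $s$ and belongs to a proper face. Use induction on the dimension. ∎

**Lemma 3.** *There is no nondegenerate segment in $K$ such that all orthogonal decompositions of all its points have one and the same spectrum.*

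**Proof.** Take a counterexample whose spectrum is as short as possible. After shrinking the segment and passing to a face, we may assume that it lies in the interior. By Lemma 2 and continuity, $m$ has a constant value $c$ on it.

Choose $\phi$ and $s$ for the midpoint as in the previous proof. Since $\phi\ge c$ on the segment, with equality at the midpoint, $\phi=c$ throughout. Translation by $-cs$ gives a segment in $K$ whose points are singular with $s$. This is a counterexample with a shorter spectrum. ∎

**Lemma 4.** *Let $\sigma$ be a boundary state, let $N=\{\psi\in K^*:\psi(\sigma)=0\}$, and let $\gamma(y)$ be the maximum of $\psi(y)$ over the tests in $N$. For every interior $y\in K$ there is a state $z$, singular with $\sigma$, such that*
$$\psi(y)\le\gamma(y)\,\psi(z)\qquad\text{for all }\psi\in N.$$
*In particular $\sigma+z$ is interior.*

**Proof.** By the minimax theorem, $(\psi,z)\mapsto\psi(z)$ has a saddle point $(\psi_0,z)$ on the product of the compact convex sets $\{\psi\in N:\psi(y)=1\}$ and $C$. Its value is $c=\psi_0(z)=\max_C\psi_0>0$, and $\psi(z)\ge c\,\psi(y)$ for all $\psi\in N$. The test $\psi_0/c$ shows that $z$ is singular with $\sigma$ and that $\gamma(y)\ge1/c$. Finally, no nonzero positive functional vanishes on both $\sigma$ and $z$. ∎

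**Lemma 5.** *Let $G$ be a face and $N\subseteq K^*$ a closed convex cone. Assume that each $\psi\in N$ attains its maximum over $C$ in $G$, and that each $y\in\operatorname{span}G\setminus G$ has $\psi(y)<0$ for some $\psi\in N$. Then every positive functional on $G$ extends to a member of $N$.*

**Proof.** The restrictions form a convex cone, which is closed because restriction preserves the maximum. Its dual cone is $G$, so the bipolar theorem applies. ∎

**Theorem 6.** *The set $C$ is spectral if and only if, in each face, all complete frames have the same sum.*

**Proof.** Assume the condition, and let $u$ be the common sum in $K$. By induction the proper faces are spectral. An orthogonal decomposition $x=\sum\mu_is_i$ of an interior element has $\operatorname{Tr}u$ terms, and no proper subframe is complete. Hence $t=\min\mu_i$ is the largest number with $x\ge tu$. The boundary element $x-tu$ determines the remaining coefficients, so $C$ is spectral.

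Now let $C$ be spectral and not a point. It is enough to treat the face $K$. For a complete frame $(s_i)$, Lemma 2 shows that $m(\sum\mu_is_i)$ equals one of the $\mu_i$ when all of these are positive. By continuity it is a fixed coordinate on each region where the $\mu_i$ are strictly ordered. A concave function that equals a coordinate on an open set is bounded by that coordinate everywhere. So there is an index set $I$, depending on the frame, with
$$m\Big(\sum\mu_is_i\Big)=\min_{i\in I}\mu_i\qquad\text{for all }\mu\ge0.\tag{1}$$
In particular $(s_i)_{i\in I}$ is complete.

Let $r$ be the least size of a complete frame, and put $Y=\{x\in K:\operatorname{Tr}x=r,\ m(x)\ge1\}$. By (1), an element with $m(x)\ge1$ dominates the sum of a complete frame. Thus the convex set $Y$ consists exactly of the sums of complete frames of size $r$. By Lemma 3 it is a single point $u$.

Let $w\in K$, and choose $\varepsilon>0$ with $\varepsilon\operatorname{Tr}w<1$. Decompose $u+\varepsilon w=\sum\mu_is_i$ orthogonally. Then $\mu_i\ge1$ for $i\in I$, so $|I|=r$ and $\sum_Is_i=u$. Subtracting $u$ shows that $w$ is a nonnegative combination of this frame, and (1) gives
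$$w\ge m(w)\,u.\tag{2}$$

We claim that this frame has no member outside $I$. Let $s$ be any pure state. Lemma 4 gives a state $z$ and a test $\phi$ with $\phi(z)=0$, $\phi(s)=1$ and $z+s$ interior. Join $s$ to the frame of a decomposition of $z$. Since $m(z)=0$, formula (1) gives $m(z+ts)=t$ for small $t>0$. Applying $\phi$ to (2) with $w=z+ts$ yields $\phi(u)\le1$. As $u\ge s$, the element $u-s$ is singular with $s$. So the spectrum of $u+s$ contains the number 2. If $s$ could be added to a frame with sum $u$, that spectrum would consist of ones. This proves the claim.

Every interior element therefore has a spectrum with $r$ entries. So every complete frame has size $r$, and its sum is $u$. ∎

## Concavity of entropy on spectral sets

In this section $C$ is spectral. The common sum in Theorem 6 is called the *unit* of the face. It dominates every state of the face and the sum of every frame in the face. Let $u$ be the unit of $K$ and put $r=\operatorname{Tr}u$. For $x\in K$ let $e(x)$ be the unit of $\operatorname{face}(x)$. We call $n(x)=\operatorname{Tr}e(x)$ the *rank* of $x$ and of its face.

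By adding a large multiple of $u$, we can write any $x\in V$ as $\sum\lambda_i(x)s_i$ with a complete frame and uniquely determined numbers $\lambda_1(x)\ge\dots\ge\lambda_r(x)$.

For a complete frame, $u-s_i$ is on the boundary. So some positive functional has $\phi_i(s_j)=\delta_{ij}$, and it is a test because $\phi_i(u)=1$. These tests show that $x\in K$ exactly when $\lambda_r(x)\ge0$. Together with completion of frames they also show that, for pure states,
$$s\text{ and }t\text{ are orthogonal}\iff s+t\le u.\tag{3}$$

**Lemma 7.** *Every complete frame has tests with $\phi_i(s_j)=\delta_{ij}$ and $\sum\phi_i=\operatorname{Tr}$.*

We call such a family a *dual measurement*.

**Proof.** We use induction on $r$, the case $r=1$ being trivial. Put $G=\operatorname{face}(u-s_r)$ and $N=\{\psi\in K^*:\psi(s_r)=0\}$. A pure state that maximizes a nonzero $\psi\in N$ is orthogonal to $s_r$, so it lies in $G$ by (3). An element $y\in\operatorname{span}G\setminus G$ has a negative coefficient in a complete frame of $G$. Adding $s_r$ gives a complete frame of $K$, and the test belonging to that coefficient lies in $N$ and is negative on $y$.

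By Lemma 5, a dual measurement of $s_1,\dots,s_{r-1}$ on $G$ extends to $\phi_1,\dots,\phi_{r-1}\in N$. Their sum attains its maximum in $G$, so it is a test. Put $\phi_r=\operatorname{Tr}-\sum_{i<r}\phi_i$. ∎

This gives analogues of the matrix inequalities of Ky Fan and Weyl.

**Proposition 8.** *The functions $\lambda_k$ are Lipschitz and monotone. For $x,y\in K$ we have $n(x+y)\le n(x)+n(y)$. If $n(x)+n(y)>r$, then $\operatorname{face}(x)$ and $\operatorname{face}(y)$ have a pure state in common.*

**Proof.** Put $\Lambda_k=\lambda_1+\dots+\lambda_k$. A test with $\psi(u)=k$ satisfies $\psi(x)=\sum\lambda_i(x)\psi(s_i)\le\Lambda_k(x)$. Equality holds for the sum $\phi_1+\dots+\phi_k$ from a dual measurement. So $\Lambda_k$ is convex and Lipschitz, and this sum is a subgradient at $x$. At almost every point $\lambda_k=\Lambda_k-\Lambda_{k-1}$ therefore has derivative $\phi_k\in K^*$. Convolution with a smooth kernel shows that $\lambda_k$ is monotone.

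For the rank inequality we pass to $\operatorname{face}(x+y)$, so that $x\ge\delta u-y$ for some $\delta>0$. If $n(x)+n(y)<r$, then with $k=n(x)+1$ we get the contradiction
$$0=\lambda_k(x)\ge\lambda_k(\delta u-y)=\delta.$$

For the last statement put $z=(u-e(x))+(u-e(y))$. Then $n(z)<r$, so some pure state satisfies $t\le u-e(z)$. Both summands of $z$ are sums of frames in $\operatorname{face}(z)$, so both are dominated by $e(z)$. Hence $t\le e(x)$ and $t\le e(y)$. ∎

Write $\operatorname{Sh}$ for the Shannon entropy of a probability vector, and $h(t)=\operatorname{Sh}(t,1-t)$. Following [13, 2], the *entropy* $H(x)$ of a state in any convex set is the infimum of $\operatorname{Sh}(w)$ over all decompositions $x=\sum w_jp_j$ into pure states.

**Definition 9.** Let $F:C\to\mathbb R$ be a supremum of affine functions, that is, convex and lower semicontinuous. Its *regret function*, in the form used in [9], is
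$$D_F(\rho,\sigma)=F(\rho)-F(\sigma)-\lim_{t\downarrow0}\frac{F((1-t)\sigma+t\rho)-F(\sigma)}{t}.$$
It is *steep* if $D_F(\rho,\sigma)=\infty$ whenever $\rho\notin\operatorname{face}(\sigma)$. It satisfies *sufficiency* if $D_F(\Phi\rho,\Phi\sigma)=D_F(\rho,\sigma)$ whenever $\Phi,\Psi:C\to C$ are affine and $\Psi\Phi$ fixes $\rho$ and $\sigma$.

**Proposition 10.** *On a spectral set $H(x)=\operatorname{Sh}(\lambda(x))$. The entropy is continuous and strictly concave, and the information divergence $D=D_{-H}$ is steep.*

**Proof.** Let $x=\sum w_jp_j$ with $w_1\ge w_2\ge\cdots$, and let $y$ be the sum of the first $k$ terms. Then $n(y)\le k$, so $\Lambda_k(x)\ge\Lambda_k(y)=w_1+\dots+w_k$. Thus $\lambda(x)$ majorizes $w$, which proves the formula and continuity.

If tests $\phi_1,\dots,\phi_r$ sum to $\operatorname{Tr}$ and satisfy $\phi_i(u)=1$, then $(\phi_i(s_j))$ is doubly stochastic for every complete frame. Hence
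$$H(x)\le\operatorname{Sh}(\phi_1(x),\dots,\phi_r(x)),\tag{4}$$
with equality exactly when the vector on the right is a permutation of $\lambda(x)$. A dual measurement attains equality, so $H$ is a minimum of concave functions.

Suppose $H$ were affine on a segment, and use a dual measurement of the midpoint. The gap in (4) is then concave, nonnegative and zero at the midpoint, so it vanishes on the segment. Strict concavity of $\operatorname{Sh}$ makes each $\phi_i$ constant there. Then $\lambda$ is constant, contrary to Lemma 3.

Finally let $\rho\notin\operatorname{face}(\sigma)$, $k=n(\sigma)$ and $x_t=(1-t)\sigma+t\rho$. For $t\le1/2$ monotonicity gives $\lambda_{k+1}(x_t)\ge ct$, where $c=\lambda_{k+1}(\sigma+\rho)>0$. Since the $\lambda_i$ are Lipschitz, $H(x_t)\ge H(\sigma)+ct\ln(1/t)-O(t)$. ∎

## Retracts and sufficiency

A *retraction* is an idempotent affine map $E:C\to C$, and its image is a *retract*. The fixed points of any affine map of $C$ into itself form a retract, because the Cesàro means of its powers converge to a retraction onto them. Affine maps are extended to positive trace preserving linear maps.

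**Theorem 11.** *Every retract $R$ of a spectral set $C$ is spectral. If $H_C$ and $H_R$ are the entropies of the two sets, then $H_C-H_R$ is affine on $R$.*

**Proof.** Let $R=E(C)$. The symbols $\operatorname{face}$, $e$, $n$ and $\lambda$ refer to $C$. If $x\in E(K)$ and $0\le y\le cx$, then $0\le Ey\le cx$. So $E$ restricts to a retraction of $\operatorname{face}(x)$ onto the face of $R$ generated by $x$. By Theorem 6 it is therefore enough, for the first statement, to assume that $R$ meets the interior of $C$ and to show that all complete frames of $R$ have the same sum.

If $\sigma$ is pure in $R$, then $E$ maps every state in $\operatorname{face}(\sigma)$ to $\sigma$. In particular
$$E(e(\sigma))=n(\sigma)\,\sigma.\tag{5}$$
Composing tests with $E$ shows that orthogonal pure states of $R$ are singular in a face of $C$. So for a frame $(\sigma_i)$ of $R$, orthogonal decompositions of the $\sigma_i$ in $C$ combine to one frame of $C$. If $(\sigma_i)$ is complete, then
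$$\sum e(\sigma_i)=u.\tag{6}$$

Let $\sigma$ and $\sigma_1$ be pure in $R$ with $n(\sigma)>n(\sigma_1)$. Extend $\sigma_1$ to a complete frame $(\sigma_i)$ of $R$ and put $w=\sum_{i>1}\sigma_i$. Then $e(w)=u-e(\sigma_1)$, so $n(\sigma)+n(w)>r$. By Proposition 8 some state $t$ lies in both $\operatorname{face}(\sigma)$ and $\operatorname{face}(w)$. Hence $\sigma=Et\in\operatorname{face}(w)$, and $e(\sigma)+e(\sigma_1)\le u$. By (3), pure states of $R$ with different ranks thus generate mutually orthogonal faces of $C$.

Now take two complete frames $(\sigma_i)$ and $(\sigma'_j)$ of $R$, and put
$$a_k=\sum_{n(\sigma_i)=k}e(\sigma_i),\qquad a'_k=\sum_{n(\sigma'_j)=k}e(\sigma'_j).$$
By the previous paragraph, $a'_k+\sum_{l\ne k}a_l$ is the sum of a frame of $C$, so it is dominated by $u$. With (6) this gives $a'_k\le a_k$, and by symmetry $a'_k=a_k$. Formula (5) now yields
$$\sum_i\sigma_i=\sum_k\frac{E(a_k)}{k}=\sum_j\sigma'_j .$$
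So $R$ is spectral.

Let $\sigma$ and $\sigma'$ be distinct pure states of $R$ that are not orthogonal. We claim that $\lambda(\sigma)=\lambda(\sigma')$. By Proposition 8, applied to $R$, they generate a face $L$ of $R$ that has rank 2 in $R$. Let $u_L$ be its unit. Every boundary state $\omega$ of $L$ is pure in $R$, and $\{\omega,u_L-\omega\}$ is a frame of $R$. The spectrum of $\omega$ in $C$ is therefore part of the spectrum of $u_L$ in $C$, so it has finitely many possible values. The states of $L$ do not form a segment, since the ends of a segment are orthogonal. So the boundary states of $L$ form a connected set, and continuity of $\lambda$ proves the claim.

Fix a complete frame $(\sigma_i)$ of $R$ with a dual measurement $(\chi_i)$, and put $\ell=\sum H_C(\sigma_i)\chi_i$. If $\omega$ is pure in $R$ and $\chi_i(\omega)>0$, then $\omega$ is not orthogonal to $\sigma_i$, by (3). The claim gives $\ell(\omega)=H_C(\omega)$. For an orthogonal decomposition $x=\sum\mu_j\omega_j$ of a state in $R$ we conclude that
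$$H_C(x)=\operatorname{Sh}(\mu)+\sum\mu_jH_C(\omega_j)=H_R(x)+\ell(x).\qquad∎$$

The passage from fixed points to sufficiency follows [9].

**Theorem 12.** *Let $C$ and $C'$ be spectral sets, and let $\Phi:C\to C'$ and $\Psi:C'\to C$ be affine. If $\Psi\Phi$ fixes $\rho$ and $\sigma$, then*
$$D(\Phi\rho,\Phi\sigma)=D(\rho,\sigma).$$
*In particular, information divergence satisfies sufficiency on every spectral set.*

**Proof.** Let $R$ and $R'$ be the fixed point sets of $\Psi\Phi$ and $\Phi\Psi$. Then $\Phi:R\to R'$ is an affine bijection with inverse $\Psi$, so $H_{R'}\circ\Phi=H_R$. By Theorem 11, $H_{C'}\circ\Phi-H_C$ is affine on $R$. The regret depends only on the generating function on the segment $[\rho,\sigma]\subseteq R$, and adding an affine function does not change it. ∎

This covers all Euclidean Jordan algebras, including the exceptional one. In general it cannot be derived from data processing.

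**Example 13.** The set $x^4+y^4\le1$ is spectral, with $H(v)=h\big((1+\|v\|_4)/2\big)$. Put $\sigma=(1/2,0)$, $\rho=(1/2,t)$ and $\Phi(x,y)=(y,0)$. As $t\to0$ we have $D(\rho,\sigma)=O(t^4)$, whereas $D(\Phi\rho,\Phi\sigma)\sim t^2/2$. So processing can increase the divergence by an arbitrarily large factor. Direct sums of this cone with cones of positive matrices give spectral sets of every higher rank with the same behavior.

For retractions we do obtain the Pythagorean identity known from information projections and conditional expectations [14, 15].

**Proposition 14.** *Let $C$ be a spectral set whose entropy is differentiable at interior states. Let $E$ be a retraction that fixes an interior state $\sigma$. If $E\rho$ is interior, then*
$$D(\rho,\sigma)=D(\rho,E\rho)+D(E\rho,\sigma).$$

**Proof.** Let $a_y$ be the derivative of $-H$ at an interior state $y$, acting on vectors of trace zero. If (4) is an equality at $y$, then $a_y=\sum\ln(\phi_i(y))\,\phi_i$.

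Let $e$ be the sum of a frame of size $k\ge1$. Then only one test has $\psi(e)=\psi(u)=k$. This is clear if $k=r$. Otherwise use $k$ copies of $\psi/k$ and $r-k$ copies of $(\operatorname{Tr}-\psi)/(r-k)$ in (4), at an interior state $y=\alpha e+\beta(u-e)$ with $\alpha\ne\beta$. We get $a_y=\ln(\alpha/\beta)\,\psi$, which determines $\psi$.

Let $y=\sum\mu_i\sigma_i$ be an orthogonal decomposition in $E(C)$ of an interior state, with dual measurement $(\chi_i)$. Decompose each $\sigma_i$ in $C$, and let $(\phi_{ij})$ be a dual measurement of the combined frame. The uniqueness just proved gives $\sum_j\phi_{ij}=\chi_i\circ E$. By (5) and (6), the state $\tau=E(u)/r$ equals $\sum n(\sigma_i)\sigma_i/r$. Hence
$$a_y-a_\tau=\sum_i\ln\frac{r\mu_i}{n(\sigma_i)}\;\chi_i\circ E,$$
which vanishes on the kernel of $E$. The difference between the two sides of the asserted identity is $(a_{E\rho}-a_\sigma)(\rho-E\rho)=0$. ∎

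Under these assumptions $E\rho$ is the unique state of least divergence from $\sigma$ among the states with the same image as $\rho$. If $E$ fixes $u$, it is the state of maximum entropy among them.

## Sets with a sufficient regret function

We return to an arbitrary $C$. Sufficiency concerns maps of the whole set, while orthogonality is defined inside a face. The next lemma closes this gap.

**Lemma 15.** *Let $S:C\to[0,\infty)$ be concave. Assume that*
$$S((1-t)\sigma+t\tau)=(1-t)S(\sigma)+tS(\tau)+g(t)\tag{7}$$
*for all singular pairs of states, where $g$ is continuous and concave, $g(0)=0$, and $g(t)/t\to\infty$ as $t\downarrow0$. Assume also that, at every boundary state of every face, $S$ has infinite slope towards some state of that face. Then:*

*(a) The states singular with a boundary state $\sigma$ form a proper face $\sigma^\perp$.*

*(b) If $\tau\in\sigma^\perp$ and $\sigma+\tau$ is interior, then $\tau$ is interior to $\sigma^\perp$.*

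*(c) Orthogonal pure states are singular in $C$.*

**Proof.** (a) The set $\sigma^\perp$ is a nonempty union of faces and omits $\sigma$. So it suffices to show that it is convex. Suppose that a mixture $y$ of two of its elements lies outside it. In the notation of Lemma 4, there is $\theta$ with $\gamma(y)<\theta<1$. Choose $y'$ with $y'-y$ interior and $\gamma(y')\le\theta$. Lemma 4, applied to $y'$, gives $z\in\sigma^\perp$ with $\psi(\theta z-y)>0$ for every nonzero $\psi\in N$.

By compactness of a base of $K^*$, the element $w=A\sigma+\theta z-y$ lies in $K$ for large $A$. Put $B=\operatorname{Tr}w>0$ and $t'=t/(1-Bt)$. For small $t>0$,
$$(1-\theta t)\sigma+\theta tz=(1-Bt)\big((1-t')\sigma+t'y\big)+Bt\,\frac wB .$$
The function $S$ is bounded. Concavity and (7) therefore give $g(\theta t)\ge g(t')-O(t)\ge g(t)-O(t)$. But $g(t)-g(\theta t)\ge(1-\theta)\,t\,g'_-(t)$ and $g'_-(t)\to\infty$. This is a contradiction.

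(b) For $\tau'\in\sigma^\perp$, formula (7) says that $S((\sigma+\tau')/2)$ equals $S(\tau')/2$ plus a constant. If $\tau$ were on the boundary of $\sigma^\perp$, then $S$ would have infinite slope at $(\sigma+\tau)/2$. A concave function has finite slopes at interior points.

(c) Let $G$ be a proper face, let $\sigma$ be a state interior to $G$, and let $\tau$ be a state interior to $\sigma^\perp$. By Lemma 4, $\sigma+\tau$ is interior, so (b) gives $\tau^\perp=G$. Every member of $N=\{\psi\in K^*:\psi(\tau)=0\}$ therefore attains its maximum in $G$.

Let $y\in\operatorname{span}G\setminus G$. The segment from $\sigma$ to $y$ meets the boundary of the cone $G$ in a point $y_1$. The element $y_1+\tau$ is on the boundary of $K$, trivially if $y_1=0$ and by (b) otherwise. So some nonzero $\psi\in N$ vanishes at $y_1$. Since $\psi(\sigma)>0$, we get $\psi(y)<0$. By Lemma 5, every test on $G$ extends to a member of $N$, and this extension is a test on $C$. ∎

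**Theorem 16.** *For a finite dimensional compact convex set $C$ the following are equivalent.*

1. *$C$ is spectral.*
2. *Some strictly convex, lower semicontinuous $F:C\to\mathbb R$ vanishes on the pure states and has a steep regret function that satisfies sufficiency.*
3. *All orthogonal decompositions of a state have the same Shannon entropy, and this value is a concave function of the state.*

*In that case $F=-H$ satisfies condition 2. If $C$ has a frame of size three, then the positive multiples of $-H$ are the only functions that do.*

**Proof.** Proposition 10 and Theorem 12 show that 1 implies 2 and 3. We may assume that $C$ is not a point.

*Condition 3 implies condition 1.* By induction the proper faces are spectral. Let $S$ be the common entropy. Combining decompositions shows that (7) holds with $g=h$ for pairs that are singular in any face. Lemma 4, applied within a face, then gives the slope condition. So Lemma 15 applies.

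As $S$ is bounded, frames have a largest size $r$, and frames of this size are complete. The maximum of $S$ is $\ln r$. The maximizers form a convex set, and all their orthogonal decompositions have spectrum $(1/r,\dots,1/r)$. By Lemma 3 the maximizer is unique. So all frames of size $r$ have the same sum $u$.

Let $s$ be pure. Since $S$ is continuous at the interior state $u/r$, its value at $(u+\varepsilon s)/(r+\varepsilon)$ exceeds $\ln(r-1)$ for small $\varepsilon>0$. This state is therefore a mixture of a frame $(s_i)$ of size $r$. Subtracting $u$ gives $s=\sum c_is_i$. By parts (a) and (c) of Lemma 15, each $s_i$ is singular with the sum of the others, and the corresponding tests show that $c_i\ge0$. So $s$ is one of the $s_i$.

Take any complete frame and a member $s$ of it. By Lemma 15 its other members form a complete frame of $s^\perp$. The same holds for a frame of size $r$ that contains $s$. Since $s^\perp$ is spectral, the two frames have equal sums. Thus all complete frames have sum $u$, and Theorem 6 shows that $C$ is spectral.

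*Condition 2 implies condition 1.* Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be singular pairs of states, and let $\phi$ be a test with $\phi(\sigma)=0$ and $\phi(\tau)=1$. The map $x\mapsto(1-\phi(x))\sigma'+\phi(x)\tau'$ carries the first segment to the second, and a map of the same form carries it back. So $D_F$ agrees on the two segments. Fixing the second argument at a common point of differentiability shows that the two restrictions of $F$ differ by an affine function.

Hence $S=-F\ge0$ satisfies (7) with a strictly concave $g$ such that $g(t)=g(1-t)$. Lower semicontinuity of $F$ makes $g$ continuous, and steepness supplies the remaining hypotheses of Lemma 15.

If no frame has three members, then an orthogonal decomposition of a mixed state $x$ has spectrum $(t,1-t)$ with $g(t)=S(x)$. This determines the spectrum.

Otherwise take a frame of size three with weights $a$, $b$ and $1-a-b$. By Lemma 15 we may apply (7) by splitting off either of the first two states. This gives
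$$g(a)+(1-a)\,g\Big(\frac b{1-a}\Big)=g(b)+(1-b)\,g\Big(\frac a{1-b}\Big),$$
the fundamental equation of information. Its continuous solutions with $g(0)=g(1)=0$ are the multiples of $h$ [16]. So $g=\kappa h$ with $\kappa>0$. Repeated use of (7) gives $S(x)=\kappa\operatorname{Sh}(\mu)$ for every orthogonal decomposition. Thus condition 3 holds, $C$ is spectral, and $F=-\kappa H$. ∎

The requirement that $F$ vanishes on pure states cannot be omitted.

**Example 17.** Let $0<\delta<1/2$, and let $T$ be a Reuleaux triangle of width $1-2\delta$. Let $C$ be the set of points within distance $\delta$ of $T$. Then $C$ is strictly convex and has constant width 1. If it were spectral it would have rank 2, and $s\mapsto u-s$ would be a central symmetry. So $C$ is not spectral.

Let $d(x)$ be the distance from $x$ to the boundary of $C$. Put $k(t)=(\sqrt\delta-\sqrt t)^2$ for $t\le\delta$ and $k(t)=0$ for $t\ge\delta$, and define
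$$F(x)=|x|^2+k(d(x)).$$
Since $d$ is concave and $k$ is convex and nonincreasing, $F$ is strictly convex. It is differentiable in the interior, and its regret is steep.

A chord joining two singular states has length 1. It is a chord of $T$ prolonged by $\delta$ along a normal at each end. On every such chord $F$ therefore equals $t^2+k(t)+k(1-t)$ plus an affine function.

A retract of $C$ is a point, such a chord, or $C$ itself. An affine automorphism of $C$ is an isometry, because its linear part preserves the disc $C-C$. So every affine bijection between retracts preserves $F$ up to an affine function, and the proof of Theorem 12 shows that $D_F$ satisfies sufficiency.

Thus a Bregman divergence can satisfy sufficiency on a set that is not spectral, and the contrary statements in the abstract of [2] and in [9, Lemma 15] need an extra hypothesis. We have not decided whether steepness can be removed from Theorem 16. Nor have we decided whether the condition on pure states is needed when $C$ has three perfectly distinguishable states.
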